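\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}

\title{A Short Competitive Analysis of\\ Online Mechanisms for Cloud Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the greedy mechanism with exponential priorities that Liu, Ma, Qin, Tang and Zheng proposed for allocating cloud instances online. Let the priority base be $\chi>1$, let job lengths lie in $[1,\kappa]$, and let $h\ge2$ be an integer. Their main theorem says that the competitive ratio is $\frac{h}{h-1}\cdot\frac{\chi}{1-\chi^{-1/\kappa}}+1$, where the worst case is taken over all capacities and all finite job sequences in which no job demands more than a $1/h$ fraction of the capacity. We give a short, self-contained proof of both the lower and the upper bound. The original upper bound passes fractional charges along chains of interruptions. We instead discount priorities by time and look at the last moment at which a job above a given threshold is rejected: every job run at that moment is completed. The proof also gives a sharper bound for each fixed capacity, and this bound is exact when the maximum demand divides the capacity.
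\end{abstract}

\section{Introduction}

A cloud provider rents a fixed pool of virtual machines, called \emph{instances}, to customers who arrive over time. When a valuable job arrives and the pool is full, the provider can turn the job away, or it can interrupt other jobs and lose the work already done on them. A natural compromise is to let the priority of a job grow as it approaches completion. Liu, Ma, Qin, Tang and Zheng~\cite{liu} determined how much social welfare this compromise can lose when the growth is exponential. The purpose of this paper is to prove their result more simply.

\subsection{Existing Analysis of the Greedy Mechanism}

The upper bound in~\cite{liu} is a charging argument. It stacks the running jobs by priority and draws a line at a $\frac{h-1}{h}$ fraction of the capacity, cutting a job in two if necessary. The value of a lost job is spread over the pieces below the line as a temporary charge. This charge is redistributed whenever a piece is interrupted or pushed above the line. The final charges are then bounded by a case analysis of the chains of interruptions.

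All this bookkeeping serves to locate completed jobs that can pay for a lost one. We show that a single extremal choice locates them, so there is no need to know which job interrupted which.

\subsection{The Online Allocation Model}

We use the model of~\cite{liu}. The provider owns $C$ instances and faces a finite sequence of jobs. Job $i$ has a release time $r_i\ge0$, a deadline $d_i$, an integer size $n_i$ with $1\le n_i\le n_{\max}\le C$, a length $l_i\in[1,\kappa]$ and a value $v_i>0$. Its \emph{density} is $\rho_i=v_i/n_i$. The provider learns of the job at time $r_i$.

Job $i$ is \emph{completed} if it holds $n_i$ instances throughout an interval $[s,s+l_i)$ with $r_i\le s\le d_i-l_i$. An interrupted job may be restarted, but its progress is lost. A job has \emph{zero laxity} if $d_i=r_i+l_i$.

We write $W$ for the total value of the jobs completed by the mechanism under study, and $\OPT$ for the largest total value that an offline allocation can complete. The \emph{competitive ratio} on a class of inputs is the least $c$ such that $\OPT\le cW$ on all of them. The results below concern the allocation rules only, so payments and incentives are not treated here.

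\subsection{Our Results}

Fix $\chi>1$ and a real number $\kappa\ge1$. Throughout the paper,
\[
q=\chi^{1/\kappa},\qquad R=\frac{\chi}{1-\chi^{-1/\kappa}}=\chi\sum_{a\ge0}q^{-a}.
\]

\begin{enumerate}
\item (Section~\ref{sec:greedy}) We prove the main theorem of~\cite{liu}. For each integer $h\ge2$, the greedy mechanism $\Gamma_G$ with exponential priorities has competitive ratio $\frac{h}{h-1}R+1$, the worst case being taken over all $C$ and $n_{\max}$ with $C\ge hn_{\max}$.
\item (Section~\ref{sec:disc}) For fixed $C\ge2n_{\max}-1$, the same proof bounds the ratio by $\frac{C}{C-n_{\max}+1}R+1$, with equality when $n_{\max}$ divides $C$. This includes the case $C=1$, which has a separate proof in~\cite{liu}.
\item (Section~\ref{sec:dp}) As a by-product, we recover the bound $n_{\max}R+1$ of~\cite{liu} for the dynamic program based mechanism $\Gamma_D$, with equality when $n_{\max}$ divides $C$. The main theorem does not depend on this section.
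\end{enumerate}

\subsection{Related Work}

Porter~\cite{porter} and Hajiaghayi, Kleinberg, Mahdian and Parkes~\cite{hkmp} designed online scheduling mechanisms in which progress raises the priority of a job. The latter paper obtains the ratio $5$ for unit-length jobs on one machine by a charging argument, which~\cite{liu} extends. We keep the outline of these two analyses: a job completed by both allocations pays for itself, and the other jobs are bounded by a geometric series. Our lower bound also keeps the layout of the example in~\cite{liu}, in which long jobs block short ones and the last group leaves some capacity unused.

D\"urr, Je\.z and Thang~\cite{djt} studied exponential priorities on one machine when interrupted jobs can be resumed. Their monotonicity condition is a one-machine counterpart of property (P2) below, and they too count time windows backwards from a completion time. They charge a lost job to a single completed job. In our setting a lost job must be paid for by a set of jobs that nearly fills the cloud.

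Chen et al.~\cite{chen} later gave incentive compatible mechanisms for both the restart and the resume model, for jobs without a size parameter. Goldwasser and Misra~\cite{gm} replaced a charging scheme by a simpler potential argument for unweighted equal-length jobs with restarts on one machine. More recently, Borodin, He and Mottu~\cite{bhm} analyzed weighted jobs on one machine using chains of preemptions. We know of no earlier proof of Theorem~\ref{thm:main} other than the one in~\cite{liu}. What we add is the last-rejection argument in Lemma~\ref{lem:upper}, and an example whose execution can be read off from the discounted priorities.

\section{The Greedy Mechanism}\label{sec:greedy}

We first recall the mechanism. Let $\delta_j(t)$ be the fraction of job $j$ processed in its current uninterrupted run before time $t$; it is $0$ for a waiting job. Job $j$ is \emph{feasible} at $t$ if it has been released, has not been completed, and satisfies $d_j-t\ge(1-\delta_j(t))l_j$. Its \emph{virtual value} is $v'_j=v_j\chi^{\delta_j(t)}$. A time is \emph{critical} if some job is released or completed at that time. There are finitely many critical times, and the allocation changes only at these times.

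\medskip
\noindent\textbf{Algorithm 1 (allocation rule of $\Gamma_G$).} At each critical time:
\begin{enumerate}
\item List the feasible jobs by non-increasing $v'_j/n_j$, breaking ties arbitrarily.
\item If they all fit, run them all.
\item Otherwise let $k$ be the first index with $n_1+\dots+n_k>C$. Run jobs $1,\dots,k-1$ if $v'_1+\dots+v'_{k-1}\ge v'_k$, and run job $k$ alone if not.
\end{enumerate}
We say that a feasible job is \emph{rejected} at a critical time if it is not run at that time. This covers both waiting jobs and interrupted jobs. A rejected job competes again later if it is still feasible.

\subsection{Exponential Priorities}

\begin{theorem}[{\cite[Theorem 3.1]{liu}}]\label{thm:main}
Let $h\ge2$ be an integer. Over all capacities and job sequences with $C\ge hn_{\max}$, the competitive ratio of $\Gamma_G$ equals
\[
\frac{h}{h-1}\cdot\frac{\chi}{1-\chi^{-1/\kappa}}+1 .
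\]
\end{theorem}

The theorem follows from two lemmas, a lower bound and then an upper bound. For both of them we assume only that $C\ge2n_{\max}-1$, and we put
\[
m=C-n_{\max}+1\ \ge\ n_{\max}.
\]
Define the \emph{score} of job $j$ at time $t$ to be its virtual density discounted by time:
\[
\sigma_j(t)=\rho_j\,\chi^{\delta_j(t)}\,q^{-t}.
\]
The factor $q^{-t}$ is common to all jobs, so Algorithm 1 lists the jobs by score. We need two properties.

\begin{description}
\item[(P1)] \emph{At each critical time, $\Gamma_G$ runs the longest prefix of the list that fits. If some job is rejected, this prefix has total size at least $m$.}

Indeed, in step 3 we have $n_1+\dots+n_{k-1}\ge C-n_k+1\ge m\ge n_k$. These jobs have virtual density at least that of job $k$, so their total virtual value is at least $v'_k$.

\item[(P2)] \emph{A job that is run at a critical time is either completed or still feasible at the next critical time, and its score has not decreased. Its score is unchanged if its length is $\kappa$.}

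Indeed, running job $j$ for time $\tau$ preserves its deadline condition and multiplies its score by $\chi^{\tau/l_j-\tau/\kappa}\ge1$.
\end{description}

\begin{lemma}\label{lem:lower}
If $C\ge2n_{\max}-1$ and $n_{\max}$ divides $C$, the competitive ratio of $\Gamma_G$ is at least $\frac{C}{m}R+1$.
\end{lemma}

\begin{proof}
Write $n=n_{\max}$. Fix an integer $p\ge1$ and $0<\epsilon<\frac12$, and let $T=p+\kappa$. A \emph{group} consists of $C/n$ jobs of size $n$ with zero laxity. We release the following groups.
\begin{itemize}
\item For $k=1,\dots,2p$, a long group $L_k$ at time $k/2$, with length $\kappa$ and density $(1+k\epsilon)q^{k/2}$.
\item For $a=0,\dots,p$, a short group at time $t_a=T-\epsilon-a$, with length $1$ and density $q^{t_a}$. Note that $\frac12<t_a<T$.
\end{itemize}
We make two changes to the last long group $L_{2p}$. Its deadline is extended to $T+1+\kappa$. One of its jobs is shrunk to size $1$, at the same density, so that the group has total size $m$.

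A short job has score $1$ when released. A job of $L_k$ has score $1+k\epsilon$ when released and for as long as it runs. A zero-laxity job that is rejected is never feasible again. By induction over the critical times before $T$, the mechanism therefore runs exactly the newest long group: this group outscores all other feasible jobs, those jobs have size $n$, and the group leaves fewer than $n$ instances free. So each $L_k$ with $k<2p$ is interrupted after half a time unit, and only $L_{2p}$ is completed. This gives $W=m(1+2p\epsilon)q^p$.

An offline allocation can run the short groups back to back and start $L_{2p}$ at time $T+1$. Hence
\[
\frac{\OPT}{W}\ \ge\ 1+\frac{C\sum_{a=0}^p q^{t_a}}{W}
\ =\ 1+\frac{C}{m}\cdot\frac{q^{-\epsilon}}{1+2p\epsilon}\cdot\chi\sum_{a=0}^p q^{-a}.
\]
Let $\epsilon\to0$ and then $p\to\infty$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $C\ge2n_{\max}-1$, the competitive ratio of $\Gamma_G$ is at most $\frac{C}{m}R+1$.
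\end{lemma}

\begin{proof}
Let $A$ be the set of jobs completed by the mechanism, and let $c_j$ be the completion time of $j\in A$. Let $O$ be the set of jobs completed by an optimal allocation, which runs $i\in O$ during $[s_i,s_i+l_i)$. We claim that every $i\in O\setminus A$ satisfies
\begin{equation}\label{eq:key}
m\,\rho_i\,q^{-s_i}\ \le\ \chi\sum_{j\in A:\ c_j>s_i}v_j\,q^{-c_j}.
\end{equation}

Call a job \emph{strong} at a given time if its score is at least $\rho_iq^{-s_i}$. Let $u$ be the last critical time with $u\le s_i$. Since $r_i\le u\le s_i\le d_i-l_i$, job $i$ is feasible and strong at $u$. It is never completed, so by (P2) it is rejected, while still strong, at some critical time $t\ge u$.

Now consider the \emph{last} critical time $t^*\ge u$ at which any strong job is rejected. By (P1), the jobs run at $t^*$ are strong and have total size at least $m$. By (P2) they stay strong while they run, so by the choice of $t^*$ none of them is interrupted. Thus each such job $j$ is completed, with final score
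\[
\chi\rho_jq^{-c_j}\ \ge\ \rho_iq^{-s_i}.
\]
Moreover $c_j>s_i$, because $c_j$ is a critical time later than $u$. Multiplying by $n_j$ and summing over these jobs proves~\eqref{eq:key}.

Next fix $j\in A$ and an integer $a\ge0$. Lengths are at least $1$, so the jobs $i\in O$ with $s_i\in[c_j-a-1,\,c_j-a)$ all run together in the optimal allocation just before time $c_j-a$. Their total size is therefore at most $C$, and each has $q^{s_i-c_j}\le q^{-a}$. Multiplying~\eqref{eq:key} by $n_iq^{s_i}/m$ and summing over $i$, we obtain
\begin{equation}\label{eq:sum}
\sum_{i\in O\setminus A}v_i
\ \le\ \frac{\chi}{m}\sum_{j\in A}v_j\sum_{i\in O:\ s_i<c_j}n_i\,q^{s_i-c_j}
\ \le\ \frac{\chi}{m}\sum_{j\in A}v_j\sum_{a\ge0}Cq^{-a}
\ =\ \frac{C}{m}\,R\,W .
\end{equation}
The jobs of $O\cap A$ contribute at most a further $W$ to $\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $C\ge hn_{\max}$, then $m>C-C/h$, so $\frac Cm<\frac{h}{h-1}$ and Lemma~\ref{lem:upper} gives the upper bound. For $C=hn_{\max}$, Lemma~\ref{lem:lower} applies, and $\frac Cm=\frac{hn_{\max}}{(h-1)n_{\max}+1}$ tends to $\frac{h}{h-1}$ as $n_{\max}\to\infty$.
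\end{proof}

\subsection{Discussion}\label{sec:disc}

The two lemmas say more than Theorem~\ref{thm:main}, because they apply to a cloud of a given size.

\begin{corollary}
For fixed $C\ge2n_{\max}-1$, the competitive ratio of $\Gamma_G$ is at most $\frac{C}{C-n_{\max}+1}R+1$, with equality if $n_{\max}$ divides $C$.
\end{corollary}

So the constant of Theorem~\ref{thm:main} is approached only as $n_{\max}\to\infty$, which is also the limit taken in~\cite{liu}. For $C=n_{\max}=1$ the corollary gives $R+1$, which is Theorem 3.6 of~\cite{liu}. Setting also $\kappa=1$ and $\chi=2$ gives the ratio $5$ of~\cite{hkmp}.

Our proof also avoids two problematic steps of the original one. First, the upper bound in~\cite{liu} takes distinct start times of the optimal allocation to be at least one unit apart, which need not hold when there are several instances. The unit windows in~\eqref{eq:sum} need no such assumption. Second, in the lower-bound example of~\cite{liu}, the group $J^l_p$ is still feasible when $J^l_{p-1}$ finishes, so with the deadlines as stated the mechanism completes it as well. In our example, every job that the mechanism should lose has zero laxity.

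\section{The Dynamic Program Based Mechanism}\label{sec:dp}

The second mechanism of~\cite{liu}, denoted $\Gamma_D$, solves a knapsack problem at each critical time. Among the sets of feasible jobs with total size at most $C$, it runs one of maximum total virtual value. Equivalently, it maximizes the total \emph{weight}, where job $j$ has weight $n_j\sigma_j(t)$. Property (P2) still holds, and a small change to each proof above gives the following result of~\cite{liu}.

\begin{theorem}
The competitive ratio of $\Gamma_D$ is at most $n_{\max}R+1$, with equality if $n_{\max}$ divides $C$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take the example of Lemma~\ref{lem:lower}, without shrinking a job of $L_{2p}$. Replace the short group at $t_a$ by $C$ zero-laxity jobs of size $1$ and length $1$, released at the times $t=t_a+b\epsilon/C$ for $b=0,\dots,C-1$. The job released at $t$ has value $nq^t$, and hence weight $n$. The jobs of $L_k$ have weight $n(1+k\epsilon)$.

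Inductively, at each critical time before $T$ at most one short job is feasible, so every set that fits has at most $C/n$ jobs. The newest long group consists of the $C/n$ heaviest feasible jobs, so it is the set that is run. Hence $W=C(1+2p\epsilon)q^p$. An offline allocation runs the short jobs with index $b$ on the $b$-th instance and then runs $L_{2p}$, so $\OPT\ge W+Cn\sum_{a=0}^pq^{t_a}$. The same limits as before give the ratio $nR+1$.

\emph{Upper bound.} We keep the notation of Lemma~\ref{lem:upper}. The calculation~\eqref{eq:sum} is valid for any $m>0$, so it suffices to prove~\eqref{eq:key} with $m$ replaced by $C/n_{\max}$.

Let $V(t)$ be the total weight of the set run at the critical time $t$. At the next critical time $t'$, the unfinished jobs of this set are again an available choice. By (P2),
\[
V(t)\le V(t')+\chi\sum_{j\in A:\ c_j=t'}v_jq^{-c_j}.
\]
Nothing is run at the last critical time, so $V(t)\le\chi\sum_{j\in A:\,c_j>t}v_jq^{-c_j}$.

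As before, a job $i\in O\setminus A$ is rejected while strong at some critical time $t\ge u$. Pad the set run at $t$ with dummy jobs of size $1$ and weight $0$ until it fills the cloud. It then has $N\ge C/n_{\max}$ members. Its $\min(n_i,N)$ lightest members occupy at least $n_i$ instances and weigh at most $n_iV(t)/N$ in total. Exchanging them for $i$ cannot increase the weight, so $\sigma_i(t)\le V(t)/N$. Therefore
\[
\frac{C}{n_{\max}}\,\rho_iq^{-s_i}\ \le\ N\sigma_i(t)\ \le\ V(t)\ \le\ \chi\sum_{j\in A:\ c_j>s_i}v_jq^{-c_j},
\]
where the last step uses that every critical time after $t$ exceeds $s_i$.
\end{proof}

\section{Conclusion and Future Work}

We have given a short proof of the tight competitive ratio of $\Gamma_G$ with exponential priorities when $C\ge hn_{\max}$ for an integer $h\ge2$. The upper bound rests on two facts about the mechanism: a job is rejected only when jobs of at least its score nearly fill the cloud, and the score of a running job never falls.

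Two directions seem worth pursuing. First, our fixed-capacity lower bounds assume that $n_{\max}$ divides $C$, and we have not determined the exact ratios in the remaining cases. Second, it would be interesting to see whether the last-rejection argument extends to jobs that demand several kinds of resources, or to jobs that can be resumed after an interruption.

\end{document}
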